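# Decoding completely random pools for complexes: a reduction from noisy parity and a parallel lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of $t$ items hides $d$ disjoint random $k$-sets, called complexes. A pool is positive if it contains one of them. We study the cost of decoding when the entries of the pooling matrix are independent, with one density in each row.

Suppose that each outcome is flipped with a fixed probability in $(0,1/2)$, that $t$ is polynomial in $d$, and that $k=\lceil e^{\sqrt{\ln d}}\rceil$. Then $d^{1+o(1)}$ such pools determine the complexes. We prove that no polynomial-time decoder finds even one complex from $d^{3/2-\varepsilon}$ such pools, unless learning parity with some constant noise rate can be solved in time $2^{O(n^{2/3})}$. This holds even if the decoder is given $2k$ candidates for each complex, and in that setting the exponent $3/2$ is exact. The structured pools of Macula, Rykov and Yekhanin can be decoded in polynomial time from $d^{1+o(1)}$ tests.

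For fixed $k$, large $d\le t^{1/3}$ and density $d^{-1/k}$, we also prove an unconditional trade-off between tests and processors. It applies to parallel decoders with polynomial memory and $o(\ln t/\ln\ln t)$ steps, with or without testing errors.

## 1. Group testing for complexes

In many screening problems an effect appears only when several objects are present together. Torney [19] proposed finding such combinations by testing pools. The number of pools is only part of the cost, since the outcomes must be decoded and there are $\binom tk$ candidate combinations.

Macula, Rykov and Yekhanin [13] avoided a search through these candidates by intersecting random rows with the rows of a complemented almost disjunct matrix. They offered the simpler decoding as a main advantage of their design. We ask whether structure is necessary, or whether a better decoder would do as well with independent random pools. Earlier work is discussed in Section 6.

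We prove two lower bounds. Theorem 1 concerns arbitrary decoders, large complexes and tests with errors in both directions. It turns a decoder that uses $d^{3/2-\varepsilon}$ independent pools into an algorithm for learning parity with noise. Theorem 2 concerns fast parallel decoders and fixed $k$. It needs no hypothesis and allows error-free tests.

Throughout, $[t]=\{1,\dots,t\}$ is the population and $\Gamma=\{S_1,\dots,S_d\}$ is the family of positive $k$-complexes, with $k\ge2$. A pool is identified with its incidence vector $x\in\{0,1\}^t$. For $D\subseteq[t]$, let $A_D=\prod_{v\in D}x_v$, so that $A_D=1$ exactly when the pool contains $D$. We always assume that $d$ is sufficiently large in terms of the parameters held fixed. "With high probability" means with probability tending to $1$ as $t\to\infty$.

## 2. Completely random designs

**Definition 1.** Let $t\ge 2dk$. Choose pairwise disjoint $2k$-sets $T_1,\dots,T_d$ of $[t]$ uniformly at random, and let $S_\ell$ be a uniform $k$-subset of $T_\ell$, independently for each $\ell$. We call the sets $T_\ell$ *shortlists*. A decoder sees them only when we say so.

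Thus $\Gamma$ is a uniform family of disjoint $k$-sets. The random family in [13] has this distribution conditional on being disjoint, which fails with probability $O(d^2k^2/t)$.

**Definition 2.** A *completely random design* is an $N\times t$ matrix with independent entries, in which each entry of row $i$ is $1$ with probability $p_i$. It has *standard density* if every $p_i$ equals $d^{-1/k}$. The output $o_i$ is $1$ if pool $i$ contains a complex and $0$ otherwise, except that it is flipped independently with probability $\eta$. Here $0\le\eta<1/2$ is fixed. A decoder receives the matrix and the output vector $o$.

For a pool $x$ we therefore have
$$\operatorname{Prob}(o_i=0\mid x)=\eta+(1-2\eta)\prod_{\ell=1}^d(1-A_{S_\ell}).\tag{1}$$

**Definition 3.** In the problem $\mathrm{LPN}(n,\tau)$, learning parity with noise, there is an unknown $s\in\mathbb F_2^n$. An algorithm may draw independent samples $(a,\langle s,a\rangle+e)$, where $a$ is uniform and $e$ is an independent bit that is $1$ with probability $\tau$. It must find $s$ with probability at least $2/3$.

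For constant $\tau$, the best known running time is $2^{O(n/\log n)}$ [4]. Hardness for time $2^{O(\sqrt n)}$ is used as a cryptographic assumption; see [20].

In statements about running time, the densities are given rationals with polynomially many digits. We ignore the exponentially small errors made in sampling Bernoulli and Poisson variables in polynomial time.

## 3. Pooling and decoding

We first give the decoders against which the lower bounds should be measured. In this section $p=d^{-1/k}$, $q=1-p$ and $\kappa=(1-2\eta)(1-1/d)^{d-1}$. The constants $C,c>0$ depend only on $\eta$. By concavity, $1-p^i\ge i/(2k)$ for $1\le i\le k$.

We use Bernstein's inequality in the following form. If $|Z|\le b$ and $EZ^2\le v$, then the average of $N$ independent copies of $Z$ differs from $EZ$ by at least $u$ with probability at most $2\exp(-Nu^2/(2v+2bu))$.

**Proposition 1.** *At standard density, $N\ge Cdk\ln t$ tests determine $\Gamma$ with high probability.*

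**Proof.** Put $\omega_i=1-8(1-\eta-o_i)/(1-2\eta)$. Its conditional mean is $1$ on pools that contain a complex and $-7$ on other pools. The score of a $k$-set is the sum of $\omega_i$ over the pools that contain it. Choose, $d$ times, a $k$-set of highest score disjoint from the sets already chosen.

Let $S$ be a complex, and let $D\ne S$ be a $k$-set meeting each other complex in at most $k/2$ items. Given $A_D=1$ and $A_S=0$, the pool contains no complex with probability $\prod_{S'\ne S}(1-p^{|S'\setminus D|})$. Each $p^{|S'\setminus D|}$ is at most $d^{-1/2}$, and by convexity their sum is at most $1+2d^{-1/2}$. Hence the product is at least $1/4$.

With $u=|S\setminus D|$, it follows that
$$E\,\omega_i(A_S-A_D)\ge\operatorname{Prob}(A_S\ne A_D)=2(1-p^u)/d\ge u/(dk).$$
The second moment is $O(\operatorname{Prob}(A_S\ne A_D))$. So $D$ scores at least as high as $S$ with probability at most $2\exp(-cNu/(dk))$. There are at most $t^{3u}$ pairs $(S,D)$ for each $u$, so with high probability this never happens.

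Suppose the sets chosen so far are complexes. Any available non-complex is beaten by the remaining complex that it meets most. Thus the next choice is also a complex. □

**Proposition 2.** *Let $2\le j\le k$. At standard density, suppose that $N\ge Cj(2k)^jd^{2-j/k}\ln t$. With high probability, a single threshold test on $o$ and the columns of $J$ decides correctly, for every $j$-set $J$, whether $J$ lies in a complex. In particular, $O(d^2k^2\ln t)$ tests allow polynomial-time recovery of $\Gamma$.*

**Proof.** Average $o_i\prod_{v\in J}(x_v-p)$ over the rows. By (1), its mean is $\kappa q^j/d$ if $J$ lies in a complex. Otherwise the mean has absolute value at most $q^j/d^2$. The second moment is at most $(pq)^j$. The threshold $\kappa q^j/(2d)$ therefore errs with probability at most $2\exp(-cNq^jd^{-2+j/k})$. Take a union bound over $J$. For the last statement use $j=2$. □

**Proposition 3.** *Let $k\ge(\ln d)^2$. At standard density, a polynomial-time decoder that is given the shortlists recovers $\Gamma$ with high probability from $N\ge Cd^{3/2}k\ln t$ tests.*

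**Proof.** For $v\in T_\ell$, average $o_i(x_v-p)2^{-K}$ over the rows, where $K$ is the number of items of $T_\ell\setminus\{v\}$ missing from the pool. The mean is $0$ if $v\notin S_\ell$. If $v\in S_\ell$, it is
$$\kappa qp^k(1-q/2)^k\ge\kappa qd^{-3/2}.$$
Since $qk\ge\ln d-1/2$, the second moment is at most $q(1-3q/4)^{2k-1}\le9qd^{-3/2}$. The threshold $\kappa qd^{-3/2}/2$ errs with probability at most $2\exp(-cNqd^{-3/2})$. Take a union bound over $v$. □

The next design is that of [13], with repeated tests. Its rows are dependent.

**Proposition 4.** *There is a one-stage design with $O(dk\ln^3t)$ tests from which $\Gamma$ is recovered with high probability in polynomial time, without shortlists.*

**Proof.** Take $\lceil8d\ln t\rceil$ random rows $r_i$ of standard density. Let $\Omega$ have $\lceil9(k+1)\ln t\rceil$ rows, with entries independently $0$ with probability $1/(k+1)$. Test the intersection of each $r_i$ with each row of $\Omega$. Repeat each test $O(\ln t)$ times and take majorities.

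With high probability, all majorities are correct and every complex is the only complex in some $r_i$. Also, for every complex $S$ and item $v\notin S$, some row of $\Omega$ contains $S$ but not $v$.

Let $C_i$ be the intersection of the rows of $\Omega$ that test positive with $r_i$. If $r_i$ contains exactly one complex, then $C_i$ is that complex. Otherwise $C_i$ is empty or equals $[t]$. □

## 4. A reduction from noisy parity

We encode a parity secret as one complex. A pool contains this complex exactly when every omitted item lies outside it. That event can be estimated by a random parity of the omitted items, and we arrange for this parity to be an LPN sample.

Fix $0<\eta<1/2$ and $0<\varepsilon<1/2$, and let $k\ge(\ln d)^2$. Let $Q=2^r$ be the least power of $2$ with $Q-1\ge2/\eta$. Define $\tau$ by $(1-2\tau)^{-r}=1+\eta/2$. Put $\delta=\varepsilon/8$ and choose integers $m,B,h$ by
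$$\delta\ln d\le k/2^m<2\delta\ln d,\qquad B=\lfloor k/2^m\rfloor,\qquad h=\lfloor\delta B/(2Q)\rfloor.$$
Then $2^m\ge\sqrt k\ge B$, and $k'=B2^m$ satisfies $(1-\delta)k\le k'\le k$. Also $n=hm\ge c\ln d\ln k$ for some $c=c(\eta,\varepsilon)>0$.

Let $F$ be the field with $2^m$ elements, and identify $F^h$ with $\mathbb F_2^n$ by an $\mathbb F_2$-linear map. Fix distinct $\beta_1,\dots,\beta_B\in F$. A *coded item* is a triple $v=(b,\alpha,\iota)\in[B]\times F\times\mathbb F_2$, and $b$ is its *block*. For a secret $s\in\mathbb F_2^n$, put
$$g(v)=\alpha\,(1,\beta_b,\dots,\beta_b^{h-1}),\qquad z(v)=\iota+\langle s,g(v)\rangle,\qquad S^*=\{v:z(v)=1\}.$$
Exactly $k'$ of the $2k'$ coded items lie in $S^*$. The vectors $g(v)$ span $\mathbb F_2^n$, so $s$ can be computed from $S^*$ by linear algebra.

To draw a pool of density $p$, give each coded item an independent Poisson number of *marks* with mean $\nu=\ln(1/p)$, and keep the unmarked items. Equivalently, give each block a Poisson number of marks with mean $2^{m+1}\nu$, and let each mark choose $\alpha$ and $\iota$ uniformly.

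**Definition 4.** Give each mark an independent uniform *colour* in $\mathbb F_2^r$. A colour is *popular* if it occurs in at least $h$ different blocks. The colouring is *good* if the popular colours span $\mathbb F_2^r$, and *bad* otherwise.

Write $v_1,\dots,v_K$ for the marked items, with repetitions, and $c_1,\dots,c_K$ for their colours. With the blocks and colours fixed, consider the linear map
$$\Phi(\alpha_1,\dots,\alpha_K)=\Big(\sum_{i=1}^Kc_i(j)\,g(v_i)\Big)_{j=1}^r\in(F^h)^r.$$

**Proposition 5.** *If the colouring is good, then $\Phi$ is onto.*

**Proof.** For a popular colour $c$, take $h$ marks of that colour in distinct blocks. A Vandermonde matrix on distinct points is invertible, so these marks alone produce every vector $(c(j)w)_{j=1}^r$ with $w\in F^h$. As $c$ runs over a spanning set, these vectors span $(F^h)^r$. □

**Algorithm 1.** Given $0<p<1$ and access to $\mathrm{LPN}(n,\tau)$ samples, produce a pool of coded items and a real number $\xi$.

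1. Draw the blocks, the colours and the bits $\iota_i$ of the marks.
2. If the colouring is bad, draw the $\alpha_i$ uniformly and put $\xi=0$.
3. If it is good, draw samples $(a_j,y_j)$ for $1\le j\le r$. Use Gaussian elimination to choose $(\alpha_i)$ uniformly from $\Phi^{-1}(a_1,\dots,a_r)$. Put $w_j=y_j+\sum_ic_i(j)\iota_i$ and
$$\xi=\frac1{Q-1}\sum_{0\ne\lambda\in\mathbb F_2^r}\frac{(-1)^{\lambda\cdot w}}{(1-2\tau)^{|\lambda|}},$$
where $|\lambda|$ is the Hamming weight.
4. Return the unmarked items and $\xi$.

**Example 1.** The exponent $3/2$ can be seen with the simplified parameters $r=h=1$, $\tau=0$ and $k'=k$. The colouring is bad only if all colours are $0$. Given the marks, the mean of $\xi$ is then $A_{S^*}-2^{-K}$. At standard density $K$ is Poisson with mean $2\ln d$, so the mean square error is $E\,4^{-K}=d^{-3/2}$.

**Lemma 1.** *For every secret $s$, the pool returned by Algorithm 1 has independent entries of density $p$, and $-\eta\le\xi\le1+\eta$. If $p^k\le d^{-(1-\delta)}$, then*
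$$E\big(A_{S^*}-E[\xi\mid\text{pool}]\big)^2\le d^{-3/2+7\delta}.$$

**Proof.** By Proposition 5, $(\alpha_i)$ is uniform for every choice of blocks and colours. Thus the marks have the Poisson distribution described above, and the colours are independent and uniform given the marks. This proves the statement about the pool.

Without the factors $(1-2\tau)^{-|\lambda|}$, the value of $\xi$ in step 3 would be $1$ or $-1/(Q-1)$. These factors change it by at most $\eta/2$, which gives the stated range.

In step 3 we have $w_j=\sum_ic_i(j)z(v_i)+e_j$, where the noise bits $e_j$ are independent of the marks and colours. Since $E(-1)^{\lambda\cdot e}=(1-2\tau)^{|\lambda|}$,
$$E[\xi\mid\text{marks}]=\frac1{Q-1}\sum_{\lambda\ne0}E_c\Big[\mathbf 1_{\rm good}\,(-1)^{\sum_i(\lambda\cdot c_i)z(v_i)}\Big].$$
Without $\mathbf 1_{\rm good}$, each expectation would be $1$ if all $z(v_i)=0$, and $0$ otherwise. That value is $A_{S^*}$. Hence
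$$\big|A_{S^*}-E[\xi\mid\text{marks}]\big|\le\operatorname{Prob}(\text{bad}\mid\text{marks}).$$
The pool is a function of the marks. By Jensen's inequality, it suffices to bound the probability that two independent colourings $(c_i)$ and $(c_i')$ of the same marks are both bad.

If $(c_i)$ is bad, some $\mu\ne0$ is orthogonal to all its popular colours. The marks with $\mu\cdot c_i=1$ then lie in at most $Qh$ blocks. The same holds for $(c_i')$ with some $\mu'\ne0$. So there are at least $B-2Qh\ge(1-\delta)B$ blocks in which every mark has $\mu\cdot c_i=\mu'\cdot c_i'=0$.

Fix $\mu$, $\mu'$ and such a set of blocks. The number of marks in these blocks that violate one of the two equations is Poisson, with mean at least
$$\tfrac34(1-\delta)\,2k'\nu\ge\tfrac32(1-\delta)^3\ln d.$$
A union bound gives probability at most $Q^22^Bd^{-3(1-\delta)^3/2}\le d^{-3/2+7\delta}$. □

We now build a whole instance. Choose $\ell_0\in[d]$ uniformly. Form $T_{\ell_0}$ from the coded items and $2(k-k')$ extra items. Let $S^0$ be a fixed half of the extra items, and put $S_{\ell_0}=S^*\cup S^0$. Create the other shortlists and complexes from new items, and place all these items in $[t]$ by a uniform injection.

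For every $s$, the result has the distribution of Definition 1 and is independent of $\ell_0$. Everything except $S^*$ is known to us.

If $d^{-2}\le p_i^k\le d^{-(1-\delta)}$, generate the coded part of row $i$ and a number $\xi$ by Algorithm 1, and draw the other entries directly. For any other density, draw the whole row directly and put $\xi=0$. With $G=\prod_{\ell\ne\ell_0}(1-A_{S_\ell})$, report $o_i=0$ with probability
$$\eta+(1-2\eta)\,G\,(1-A_{S^0}\,\xi).\tag{2}$$
By Lemma 1, this number lies in $[2\eta^2,1-2\eta^2]$.

**Lemma 2.** *Let $N\le d^{3/2-\varepsilon}$. For every $s$, an event that has probability $\pi$ when the outputs follow (1) has probability at least $\pi^2/2$ in the simulation.*

**Proof.** Fix $\ell_0$ and the injection. In both experiments the rows are independent and the pools have the same distribution. For a given row, let $f(x)$ and $f'(x)$ be the true and simulated conditional probabilities of $o_i=0$.

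If the row uses Algorithm 1, then $E(f-f')^2\le d^{-3/2+7\delta}$ by (1), (2) and Lemma 1. Otherwise
$$E(f-f')^2\le E\,GA_{S_{\ell_0}}=p_i^k(1-p_i^k)^{d-1}\le d^{-2}.$$
Under the simulation, the likelihood ratio of the row has second moment
$$1+E\,\frac{(f-f')^2}{f'(1-f')}\le1+\eta^{-2}d^{-3/2+7\delta}.$$
The product over all rows is at most $\exp(\eta^{-2}d^{-\delta})\le2$. Average over $\ell_0$ and the injection, and apply the Cauchy–Schwarz inequality. □

**Theorem 1.** *For every $0<\eta<1/2$ there is $\tau>0$, and for every $0<\varepsilon<1/2$ there is then $c>0$, such that the following holds for large $d$. Let $k\ge(\ln d)^2$ and $t\ge2dk$. Take a completely random design with $N\le d^{3/2-\varepsilon}$ rows and arbitrary row densities. Suppose a decoder that is given the shortlists runs in time $\mathcal T$ and outputs a member of $\Gamma$ with probability at least $\gamma$. Then $\mathrm{LPN}(n,\tau)$ can be solved in time $\mathcal T\,(t/\gamma)^{O(1)}$ for every $n\le c\ln d\ln k$.*

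**Proof.** By appending random coordinates to the samples, we may assume that $n=hm$. On a true instance the decoder outputs $S_{\ell_0}$ with probability at least $\gamma/d$. By Lemma 2, it does so on a simulated instance with probability at least $\gamma^2/(2d^2)$. In that event we obtain $S^*$ and hence $s$.

Each simulation takes time $t^{O(1)}$. Repeat it $\lceil10d^2/\gamma^2\rceil$ times. Then $s$ is among the candidates with probability at least $1-e^{-5}$. A wrong candidate agrees with a fresh sample with probability $1/2$, while $s$ agrees with probability $1-\tau$. So $O(\ln(d/\gamma))$ fresh samples pick out $s$ with probability at least $0.9$. □

In the following corollary, $t=d^{O(1)}$, and $t$, $N$ and the densities are computable in time $d^{O(1)}$.

**Corollary 1.** *Fix $0<\eta<1/2$. Assume one of the following.*

*(i) $k=\lceil d^\theta\rceil$ for a fixed $\theta>0$, and for no fixed $\tau>0$ can $\mathrm{LPN}(n,\tau)$ be solved in time $2^{O(\sqrt n)}$.*

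*(ii) $k=\lceil e^{\sqrt{\ln d}}\rceil$, and for no fixed $\tau>0$ can $\mathrm{LPN}(n,\tau)$ be solved in time $2^{O(n^{2/3})}$.*

*Then, for every $\varepsilon>0$, no polynomial-time decoder for a completely random design with at most $d^{3/2-\varepsilon}$ rows finds a complex with probability $d^{-O(1)}$ for all large $d$, even with shortlists. In case (ii), the infimum of the exponents $a$ for which $d^a$ tests suffice to recover $\Gamma$ is as follows.*

| Design | Decoder | Exponent |
|---|---|---|
| Completely random | Unlimited time | $1$ |
| Completely random | Polynomial time, with shortlists | $3/2$ |
| Completely random | Polynomial time | in $[3/2,2]$ |
| As in Proposition 4 | Polynomial time | $1$ |

**Proof.** Given $n$, Theorem 1 applies with $\ln d=O(\sqrt n)$ in case (i), and with $\ln d=O(n^{2/3})$ in case (ii). This proves the first statement. In case (ii) we have $k=d^{o(1)}$, so the upper bounds follow from Propositions 1–4. No exponent is below $1$, because there are at least $2^d$ equally likely families. □

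## 5. A class of parallel decoders

For fixed $k$, exhaustive search takes polynomial time, and the question is which power of $t$ is needed. In this section $2\le j\le k$ and $0\le\eta<1/2$ are fixed, $d\le t^{1/3}$, and $p=d^{-1/k}$. There are no shortlists.

**Definition 5.** A *parallel decoder* has $P$ processors and $t^{2k}$ shared cells. States and cells may hold arbitrary data. Initially cell $v$ holds column $v$ for $v\in[t]$, the other cells are blank, and every processor knows $o$. In one step, each processor reads one cell, performs any local computation, and may write to one cell. In a write conflict the highest-numbered processor wins. The answer is given by the final state of processor $1$. The decoder is *fast* if it takes $R=o(\ln t/\ln\ln t)$ steps.

For the lower bound, fix a fast decoder with $P\le t^k$. By fixing its coins we may assume that it is deterministic.

We split each step into *operations* on two quantities $(f,g)$.

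- To read, a processor passes through all the cells in order. At each cell, $f$ is its old state together with whatever it has read so far, and $g$ is the content of the cell.
- To be written, a cell passes through all the processors in order. Here $f$ is the processor's new state, and $g$ is the current content of the cell.

An operation is *active* if the processor actually addresses that cell. Activity is determined by $f$. An inactive read returns $f$, and an inactive write returns $g$. There are fewer than $t^{4k}$ quantities and operations in all. On any input, at most $2PR$ operations are active.

We generate the instance as follows. Let $W=[d]\times[k]$ label the members of the complexes. Draw independent columns $Z_a$ for $a\in W$, and compute $o$ from them. Independently draw a matrix $X$ of standard density and a uniform injection $\varphi:W\to[t]$. For $U\subseteq W$, let $X^U$ be $X$ with column $\varphi(a)$ replaced by $Z_a$ for each $a\in U$. The decoder's input is $(X^W,o)$.

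Let $\operatorname{Prob}_0$ refer to the same experiment with the columns $Z_a$ redrawn independently after $o$ is computed.

With $o$ fixed, each quantity $f$ is a function of $U$. Call $f$ *full on $I$* if its restriction to the subsets of $I$ depends on every element of $I$. Call $I\subseteq W$ *light* if $|I|<2k$ and $I$ contains fewer than $j$ labels of each complex.

For an operation $O=(f,g)$, let $E(O,I_1,I_2)$ be the intersection of the following two events:

1. $f$ is full on $I_1$, and $O$ is active for some $U\subseteq I_1$;
2. $g$ is full on $I_2$.

Given $X$, $\varphi$ and $o$, the first event depends only on $Z_{I_1}$ and the second only on $Z_{I_2}$.

We use Håstad's switching lemma [10] in its canonical decision tree form [18]. Take an ordered list of conjunctions of width at most $w$. Leave each variable free independently with probability $\theta<1/9$, and fix the others uniformly. Except with probability at most $(9\theta w)^D$, the first satisfied conjunction, if any, is then determined by a decision tree of depth at most $D$.

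**Lemma 3.** *Fix $0<\beta<1/4$. For large $t$ and light sets $I_1,I_2$ with union $I$,*
$$\sum_O\operatorname{Prob}_0(E(O,I_1,I_2))\le Pt^{9k\beta-|I|},\qquad \operatorname{Prob}_0(\text{the answer is full on }I)\le t^{9k\beta-|I|}.$$

**Proof.** Fix $o$ and two independent random matrices $X^{(0)},X^{(1)}$. Let a selector $b\in\{0,1\}^t$ take column $v$ from $X^{(b_v)}$. All quantities are now functions of $b$.

Put $D=\lceil C\ln t\rceil$ with $C$ large. Suppose all states and cells have decision trees of depth at most $D$ before a step. The quantities formed while reading then have depth at most $2D$.

A quantity formed while writing is determined by the first satisfied conjunction in a list of width at most $2D$. To form the list, take the branches on which the relevant processors write to the cell, in decreasing order of processor, followed by the branches for the old content. A restriction with $\theta=1/(36D)$ therefore reduces each quantity to depth $D$, except with probability $2^{-D}$.

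After $R$ steps, each variable is free with probability $t^{-o(1)}$. Apply one more restriction, with $\theta=t^{-\beta}$. Except with probability $t^{-8k}$, all quantities now have depth at most a constant $D'$, and at least $t^{1-2\beta}$ variables are free.

In that case each quantity depends on at most $2^{D'}$ free variables. An operation that is active for some completion of the restriction is active for at least a $2^{-D'}$ fraction of the completions. So there are at most $2^{D'+1}PR$ such operations.

Now complete $b$ uniformly and let $X$ be the selected matrix. Let $\varphi$ map $I$ by a uniform injection into the free variables, or into $[t]$ if there are too few. Let $Z_a$ be the unselected column at $\varphi(a)$. This realizes $\operatorname{Prob}_0$, and every $X^U$ with $U\subseteq I$ comes from a completion of the restriction.

The event $E(O,I_1,I_2)$ requires $O$ to be one of the operations just counted. It also requires $\varphi(I)$ to lie among the variables on which $f$ or $g$ depends. Hence the sum is at most
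$$2^{D'+1}PR\,\big(2^{D'+1}t^{2\beta-1}\big)^{|I|}+t^{4k}t^{-8k}.$$
Since $|I|<4k$, the first bound follows. The same count for a single quantity gives the second. □

To pass from $\operatorname{Prob}_0$ to the true distribution, we need a hypercontractive inequality.

**Lemma 4.** *For $1<\rho\le2$ there is $\zeta>0$ with the following property. Let $(U_i,V_i)$, $1\le i\le N$, be independent pairs of finitely valued random variables. Suppose each $U_i$ and each $V_i$ is nonzero with probability at most $\zeta$. Suppose also that each pair has density at most $24$ relative to the product of its marginals. Then, for $f,g\ge0$,*
$$E\,f(U)g(V)\le\|f(U)\|_\rho\,\|g(V)\|_\rho.$$

**Proof.** It suffices to treat $N=1$. For larger $N$, apply that case to the last pair and use induction on the resulting functions $(E_{U_N}f^\rho)^{1/\rho}$ and $(E_{V_N}g^\rho)^{1/\rho}$.

Assume that $\zeta\le1/2$ and $Ef=Eg=1$. Put $a=E[|f-1|;U\ne0]$, and define $b$ likewise for $g$. Since $\operatorname{Prob}(U=0)\,|f(0)-1|\le a$, we have $E|f-f(0)|\le2a$.

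The density minus $1$ has mean zero in each variable separately. Therefore
$$Efg\le1+24\,E|f-f(0)|\,E|g-g(0)|\le\sqrt{(1+96a^2)(1+96b^2)}.$$

Put $\Psi=Ef^\rho-1$. There is $c_\rho>0$ such that, for all $u\ge0$,
$$u^\rho-1-\rho(u-1)\ge c_\rho\min(|u-1|^2,|u-1|^\rho).$$
Split $a=a_1+a_2$ according to whether $f\le2$ or $f>2$. Hölder's inequality gives $a_1^2\le\zeta\Psi/c_\rho$ and $a_2^\rho\le\zeta^{\rho-1}\Psi/c_\rho$. As $a_2\le1$, we obtain $96a^2\le\Psi$ for small $\zeta$. Hence $1+96a^2\le\|f\|_\rho^2$, and the same holds for $g$. □

**Lemma 5.** *For $0<\beta<1/4$ there is $\delta>0$ such that the following holds for large $d$ and $N\le\delta d^{2-(j-1)/k}\ln t$. Let $I_1,I_2$ be light. Let $E=E_1\cap E_2$, where $E_u$ is determined by $X,\varphi,o$ and $Z_{I_u}$. Then*
$$\operatorname{Prob}(E)\le t^{9k\beta}\big(\operatorname{Prob}_0(E)+t^{-8k}\big).$$

**Proof.** Condition on $X,\varphi,o$. The rows of $Z$ remain independent. In row $i$, the entries indexed by $I$ have density $\Lambda_I=\operatorname{Prob}(o_i\mid x_I)/\operatorname{Prob}(o_i)$ relative to $\operatorname{Prob}_0$. Both outputs have probability at least $1/4$, so $\Lambda_I\le4$.

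Let $I(\ell)$ be the part of $I$ in complex $\ell$. From (1),
$$|\Lambda_I-1|\le4\sum_{\ell:\,I(\ell)\ne\emptyset}p^{k-|I(\ell)|}\,\big|A_{I(\ell)}-p^{|I(\ell)|}\big|.$$
For light $I$ this gives
$$|\Lambda_I-1|\le8kp\le1/2,\qquad E_0(\Lambda_I-1)^2=O(p^{2k-j+1}).\tag{3}$$

Put $J=I_1\cap I_2$, and condition also on $Z_J$. In each row, the entries indexed by $I_1\setminus J$ form a nonzero vector with probability at most $6kp$. The same holds for $I_2\setminus J$. The joint density of these two vectors relative to the product of their marginals is
$$\Lambda_{I_1\cup I_2}\Lambda_J/(\Lambda_{I_1}\Lambda_{I_2})\le24.$$
Choose $\rho$ with $\rho^{-2}=1-\beta$. For large $d$, Lemma 4 gives
$$\operatorname{Prob}(E\mid Z_J)\le\big(\operatorname{Prob}(E_1\mid Z_J)\operatorname{Prob}(E_2\mid Z_J)\big)^{1/\rho}.$$
By Jensen's inequality, $\operatorname{Prob}(E)\le\operatorname{Prob}'(E)^{1/\rho}$, where $\operatorname{Prob}'$ has row density $\Lambda'=\Lambda_{I_1}\Lambda_{I_2}/\Lambda_J$.

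This density has mean $1$ and is at most $9/2$. By (3), its variance is $O(p^{2k-j+1})$. Taylor's formula then gives $E_0(\Lambda')^{\rho/(\rho-1)}\le1+O(p^{2k-j+1})$, with a constant depending only on $k$ and $\rho$.

Since $Np^{2k-j+1}\le\delta\ln t$, Hölder's inequality yields $\operatorname{Prob}'(E)\le t^\beta\operatorname{Prob}_0(E)^{1/\rho}$ for small $\delta$. Hence $\operatorname{Prob}(E)\le t^\beta\operatorname{Prob}_0(E)^{1-\beta}$. Finally, use $u^{1-\beta}\le t^{8k\beta}(u+t^{-8k})$ and average over $X,\varphi,o$. □

**Theorem 2.** *Fix $2\le j\le k$, $0\le\eta<1/2$ and $\varepsilon>0$. There are $C,\delta,d_0>0$ such that the following hold at standard density, without shortlists, for $d_0\le d\le t^{1/3}$.*

*(a) If $N\ge Cd^{2-j/k}\ln t$, a parallel decoder with $O(t^j\ln t/d)$ processors finds a complex in $O(1)$ steps with high probability.*

*(b) If $N\le\delta d^{2-(j-1)/k}\ln t$, every fast parallel decoder with at most $t^{j-\varepsilon}/d$ processors finds a complex with probability $o(1)$.*

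**Proof.** (a) Let $\lceil t^j\ln t/d\rceil$ processors each apply the test of Proposition 2 to a random $j$-set. With high probability one of them finds a set $J$ inside a complex. Remove one item from $J$, and let $t$ processors test all replacements. This reveals the other members of the complex, which are collected by at most $k$ rounds of writing.

(b) Choose $\beta$ with $18k\beta<\min(\varepsilon,1/2)$. The *support* of a quantity is the set of labels on which it depends as a function of $U\subseteq W$. A quantity is full on its support, and all initial supports are light.

Suppose some support is not light. The first such quantity results from an operation $O=(f,g)$ whose arguments have light supports $I_1,I_2$. Their union $I$ is not light. The operation is active for some $U$, since otherwise its result would equal $f$ or $g$. It is then active for $U\cap I_1$, so $E(O,I_1,I_2)$ occurs.

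By Lemmas 3 and 5,
$$\sum_O\operatorname{Prob}(E(O,I_1,I_2))\le2Pt^{18k\beta-|I|}.$$
Each $I$ arises from $O(1)$ pairs $(I_1,I_2)$. It either contains $j$ labels of one complex or has at least $2k$ elements. Thus the sum of $t^{-|I|}$ over these sets is
$$O\big(dt^{-j}+(dk/t)^{2k}\big)=O(dt^{-j}).$$
It follows that all supports are light with high probability.

By the same lemmas, the answer has a nonempty light support with probability $O(t^{18k\beta}d/t)=o(1)$. So with high probability the answer on $(X^W,o)$ equals the answer on $(X,o)$. The latter is independent of $\varphi$, and is a complex with probability at most $d/\binom tk$. □

**Example 2.** Take $k=4$ and $d=t^{o(1)}$ with $d\to\infty$. With $Cd\ln t$ completely random pools of standard density, a fast parallel decoder needs $t^{4-o(1)}$ processors to find a complex. The exponent falls to $3$ at $\Theta(d^{5/4}\ln t)$ pools and to $2$ at $\Theta(d^{3/2}\ln t)$ pools. For the design of Proposition 4, $t^{1+o(1)}$ processors suffice.

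## 6. Remarks

Austhof, Reyzin and Tani [1] showed that, for fixed $k$, $O(d\ln t)$ error-free Bernoulli pools identify random complexes, using a decoder that enumerates all $k$-sets. The faster decoders in [1], in [13] and in the work of Pham and Ta [15] all use structured designs. We are not aware of an earlier lower bound showing that such a change of design is needed. For classical group testing, Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik [7] established constant-factor gaps against low-degree polynomials. The gap in Corollary 1 is a power of $d$ and, under the stated hypothesis, applies to every polynomial-time decoder. Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [8] found a related gap for noisy halfspaces in the statistical query model.

Several ideas in the proofs come from elsewhere. Bangachev, Bresler, Tiegel and Vaikuntanathan [2] reduced dense noisy equations to sparse ones by writing each sample as a sparse combination of fixed vectors. Replacing a conjunction by a random parity goes back to Razborov [16], and Feige [9] related random clauses to random parities. Section 4 adds an exact simulation of the pools, together with a mean square error small enough to reach the algorithmic threshold of Proposition 3.

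In Section 5, the restriction argument for parallel machines follows Beame and Håstad [3]. Tracking the planted elements on which a gate depends is Rossman's method [17,12]. Hypercontractivity was used to limit hashing in [14]. The related orthogonal vectors problem has worst-case constant-depth bounds in [5,6] and a planted version in [11]. Average-case constant-depth bounds for planted $k$-XOR and $k$-SUM appear in [21].

The results have limits. Theorem 1 needs errors in both directions, and Corollary 1 rests on an unproved hypothesis. Without shortlists we have not closed the gap between $3/2$ and $2$. By Proposition 3, a lower bound above $3/2$ cannot hold when the shortlists are revealed. Theorem 2 does not cover sequential decoders. Neither lower bound applies to designs with dependent rows.
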